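# The Longest Runs of the Violated-Constraint Method for Monotonic Discounted Linear Programs with Two Variables per Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least solution of a system of constraints $x_i\ge\lambda x_j+\beta$, $0<\lambda<1$, can be found by keeping one constraint per variable tight and repeatedly exchanging one of them for an *arbitrary* violated constraint. Andersson and Vorobyov bound the number of exchanges by the number of possible selections. We study how far this bound can be improved.

With $n$ variables and at most $k$ constraints per left-hand variable, the bound is $k^n$. For large $k$ and $n\ge k^2$ we construct runs of length $(k-O(\log^2k))^n$. With at most one constraint per ordered pair of variables, the bound is $n^n$, and we determine the worst case up to a factor $(\log n)^{O(n)}$. It is $\min(1/(1-\lambda),\,n^n)$ for a common discounting factor $\lambda$. It is $n^{(n+c)/2}$ for arbitrary factors if the selected constraints never form a cycle longer than $c$.

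## 1 Introduction

A basic question about a class of linear programs is how long an improving sequence of pivots can be. The number of bases is always an upper bound, but the structure of the class may keep every sequence far below it.

Andersson and Vorobyov [1] study *MD2-linear programs*, which minimize $\sum x_i$ subject to constraints $x_i\ge\lambda x_j+\beta$ with $0<\lambda<1$. Before presenting their strongly polynomial algorithms, they describe a simple method [1, Section 2]. It selects one constraint for each variable and solves the resulting equations. It then exchanges a selected constraint for any violated one with the same left-hand side, and repeats. If variable $i$ has $n_i$ constraints, there are at most $\prod n_i$ iterations. This bound uses neither the restriction to two variables nor the size of the discounting factors.

We give three results on what these features can save.

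First, in general they save very little. In Section 3 we construct, for large $k$ and $n\ge k^2$, systems with $n_i\le k$ and a common discounting factor that have runs of length $(k-O(\log^2k))^n$. The selected constraints form a long cycle with a gap that travels around it. The part in the gap can be rebuilt freely, and each revolution advances a counter. Cycles are essential, since the base for acyclic systems is at most $k/2+2$.

Second, when all factors are equal, one may assume as in [1, Section 3] that each ordered pair of variables has at most one constraint. We call such a system *reduced*. In Section 4 we show that the longest run on reduced systems with common factor $\lambda$ has length $\min(1/(1-\lambda),n^n)$, up to a factor $(\log n)^{O(n)}$. Thus runs of length $n^{(1-o(1))n}$ exist. For every fixed $\lambda$, the worst case is only $2^{\Theta(n)}$.

Third, in Section 5 we allow different factors in a reduced system and bound the length of the selected cycles by $c$. For every $1\le c\le n$ the worst case is $n^{(n+c)/2}$, to the same precision. For short cycles this is about the square root of $n^n$.

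Our lower bounds use the freedom to take any violated constraint. They say nothing about particular pivot rules or about the two polynomial algorithms of [1], the first of which was improved in [5].

**Relation to Policy Iteration.** The method is single-switch policy iteration for a deterministic Markov decision process, or equivalently the simplex method on the dual program. Dantzig's rule makes it strongly polynomial [7], whereas Howard's multi-switch rule is not polynomial [9]. Exponential runs for stochastic processes with two actions go back to [6].

The closest earlier results concern $k$ actions per state. Ashutosh et al. [2] construct runs of length $\Omega(k^{n/2})$. Goenka et al. [3] count paths ending in cycles, and so bound all runs on deterministic processes by a polynomial times $\alpha(k)^n$, where $\alpha(k)$ is slightly larger than $k-1$. Our first result raises the base of the lower bound from $\sqrt k$ to $k-O(\log^2k)$. Section 4 also counts such paths, and uses a lemma of Goemans published in [8].

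## 2 Preliminaries

A constraint $x_u\ge\lambda_ex_v+\beta_e$ is an edge $e=(u,v)$ with tail $u$, head $v$ and weight $\beta_e$. We write $e(y)=\lambda_ey+\beta_e$. Loops are allowed, and every vertex has an outgoing edge. For a common factor $\lambda$ we put $H=1/(1-\lambda)$. Logarithms are binary unless indicated, and $n$ is assumed large.

**Definition 2.1 (Policies and Runs)** *A* policy *selects one outgoing edge at each vertex. Its* values *$x$ solve the selected constraints as equations. The* lasso *of a vertex is the walk from it along selected edges, up to the first repeated vertex. A* switch *at $u$* install*s a violated edge $e=(u,v)$, one with $x_u<e(x_v)$, in place of the selected edge of $u$. A* run *is a sequence of switches.* □

A run has times $0,\dots,T$. Step $t$ leads from time $t-1$ to time $t$, and $x^t$ denotes the values at time $t$. A *window* is an interval of times, and its steps are those with both ends in it. To *cut* a window at step $t$ is to split it between $t-1$ and $t$. We write $E(W)$ for the set of edges selected at some time of the window $W$.

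**Proposition 2.2**

1. *A switch at $u$ increases $x_u$ and decreases no value.*
2. *If replacing the selected edge of $u$ by $e$ increases $x_u$, then $e$ was violated.*
3. *While $x_v$ is constant, each edge with head $v$ is installed at most once.*
4. *The times at which a given cycle is selected form an interval.*

**Proof.** The new policy defines a monotone contraction $F$ whose fixed point is the new value vector $x'$. If $e$ is violated, then $F(x)\ge x$, strictly at $u$, and so $x'\ge F(x)$. Otherwise $F(x)\le x$, and so $x'\le x$. This proves 1 and 2. Statement 3 follows from 1. A selected cycle determines the values of its vertices, and the switch that destroys it increases one of them. This proves 4. □

We write $f\approx g$ if $f/g$ and $g/f$ are at most $(\log n)^{O(n)}$, with an absolute constant in the exponent.

## 3 A Cycle with a Moving Gap

### 3.1 Coarse and Fine Weights

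Our main examples have a common factor $\lambda$ and weights $\beta=a+b/(20nB)$. The *coarse weight* $a$ and the *fine weight* $b$ are integers with $|a|\le A$ and $0\le b\le B$, where $A,B\ge1$. Unspecified weights are zero.

Every policy used will have exactly one cycle, and that cycle will have total coarse weight zero. Fix a reference vertex on it. The *height* of a vertex is the coarse weight of its selected path to the reference vertex. Differences of heights do not depend on this choice.

**Proposition 3.1** *Let $H\ge100n^3AB$. Consider two such policies that differ only at $u$. Passing from the first to the second is a switch in each of the following cases.*

1. *They have the same cycle, and the height of $u$ increases.*
2. *Their cycles contain $u$ and have equal length, and the fine weight of the cycle increases.*

**Proof.** The mean weight $\rho$ of the cycle lies in $[0,1/(20n)]$. Let $y$ be on the cycle, and let $\beta_0,\beta_1,\dots$ be the weights met from $y$. Then $x_y-H\rho=\sum_t\lambda^t(\beta_t-\rho)$. The partial sums of the $\beta_t-\rho$ are periodic and at most $2nA$ in absolute value. Summation by parts gives
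$$|x_y-H\rho|\le2nA.$$
In case 2, $H\rho$ increases by at least $H/(20n^2B)\ge5nA$, so $x_u$ increases.

In case 1, let $y$ be the reference vertex, and let $\beta_0,\dots,\beta_{r-1}$, with $r<n$, be the weights from $u$ to $y$. Then
$$x_u-x_y=\sum_{t<r}\lambda^t(\beta_t-x_y/H).$$
Since $1-\lambda^t\le n/H$, each term differs from the corresponding coarse weight by at most $3nA/H+1/(10n)<1/(2n)$. So $x_u-x_y$ differs from the height of $u$ by less than $1/2$, and again $x_u$ increases. Now apply Proposition 2.2(2). □

### 3.2 The Ring

A *block* is a digraph with distinct *entry* and *exit* vertices, whose edges carry only fine weights. A *route* is a Hamiltonian path from the entry to the exit.

**Definition 3.2 (Ring)** *Let $M\ge4$ be even, and let $R\ge M$, $Z\ge2$ and $K\ge1$ be integers. Take disjoint blocks $D_1,\dots,D_M$ of one size and $S_0,S_1$ of one size, with edge weights below $R^{M+1}$. Indices $i$ range over $1,\dots,M$ cyclically, and $S_i$ means $S_{i\bmod2}$.*

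*Suppose that for each $i$ there are integers $0\le w_i(0)<\dots<w_i(Z-1)<R$ such that both $D_i$ and $S_i$ have a route of weight $w_i(d)R^i$ for every $d$. Put*
$$\tau(i,0)=i,\qquad \tau(i,1)=M+i+\sum_{j=1}^{i}\bigl(w_j(Z-1)-w_j(0)\bigr)R^j.$$
*The* ring *is obtained by adding the following for each $i$:*

- *a* forward edge *from the exit of $D_i$ to the entry of $D_{i-1}$, of coarse weight $K$;*
- *a* bypass edge *from the exit of $D_{i+1}$ to the entry of $S_i$, of coarse weight $-(M-2)K$;*
- *for $b=0,1$, a vertex $\ell(i,b)$, an edge to it from the exit of $S_i$, and an edge of fine weight $\tau(i,b)$ from it to the entry of $D_{i-1}$;*
- *a* parking edge *to the entry of $D_{i-1}$ from every vertex of $D_i$ and $S_{i+1}$ other than their exits.* □

We may take $A=nK$ and $B=2R^{M+1}$. The system may have further vertices, provided their weights obey these bounds and their selected paths lead into the ring. In particular, we can pad it to exactly $n$ variables.

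**Proposition 3.3** *If $H\ge200n^4KR^{M+1}$, the ring has a run that creates at least $Z^M$ cycles.*

**Proof.** A *state* consists of a position $i$, digits $d_1,\dots,d_M\in\{0,\dots,Z-1\}$, and a carry bit $b$. In this state the selected cycle is
$$D_{i+1}\to S_i\to\ell(i,b)\to D_{i-1}\to D_{i-2}\to\dots\to D_{i+2}\to D_{i+1}.$$
It crosses $D_j$, for $j\ne i$, by the route of weight $w_j(d_j)R^j$. It crosses $S_i$ by the route of weight $w_i(d_i)R^i$. The two other blocks form a selected path
$$D_i\to S_{i-1}\to\ell(i-1,\cdot)\to D_{i-2}$$
that uses arbitrary routes.

The cycle has $M-2$ forward edges and one bypass edge, so its coarse weight is zero. Its length does not depend on the state. Its fine weight is
$$\sum_jw_j(d_j)R^j+\tau(i,b).\tag{1}$$

We start at position $M$ with all digits and the carry equal to zero. A *move* advances the position by one. On arrival at position $i$, the incoming carry is $1$ if $i=1$, and is the previous $b$ otherwise. There are three cases.

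- If the incoming carry is $0$, keep $d_i$ and set $b=0$.
- If it is $1$ and $d_i=Z-1$, set $d_i=0$ and $b=1$.
- If it is $1$ and $d_i<Z-1$, increase $d_i$ by one and set $b=0$.

We stop when all digits equal $Z-1$ at position $M$, which takes $M(Z^M-1)\ge Z^M$ moves. Up to that point $b=0$ whenever the position is $M$. In the first two cases, (1) therefore increases by exactly $1$. In the third it increases by at least
$$R^i-(M-1)-\sum_{j=1}^{i-1}(R-1)R^j=R-M+1>0.$$

It remains to carry out the move from $i$ to $i+1$ by switches. Measure heights from the entry of $D_{i-2}$. The entry of $D_{i-1}$ has height $K$. All vertices of $D_i$ and of $S_{i-1}=S_{i+1}$ have height at most $0$. We *rebuild* first $D_i$ and then $S_{i+1}$, each in three stages.

(a) In the order of the old route, each vertex except the exit takes its parking edge and rises to height $K$. This order leaves the heights of the block's unprocessed vertices unchanged.

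(b) The exit rises to height $2K$. For $D_i$ it takes the forward edge. For $S_{i+1}$ it takes the edge to $\ell(i+1,b)$, where $b$ is the new carry.

(c) Going backward along the route required by the new state, each remaining vertex takes its route edge and rises from $K$ to $2K$.

All these changes are switches by Proposition 3.1(1). Finally, the exit of $D_{i+2}$ takes its bypass edge. This produces the new state, and it is a switch by Proposition 3.1(2). □

### 3.3 Systems with $k$ Constraints per Variable

**Theorem 3.4** *For all sufficiently large $k$ and all $n\ge k^2$, there is a system with $n$ variables, all $n_i\le k$, and a common discounting factor, that has a run of length at least $(k-O(\log^2k))^n$.*

**Proof.** Let $M$ be the largest even integer below $k$. Put $K=1$, $R=Z=(k-1)^r$ and $w_i(d)=d$, where
$$r=\left\lfloor\frac{n-3M-4}{M+2\log k}\right\rfloor .$$

The block $D_i$ has vertices $y_0,\dots,y_r$. From $y_j$ to $y_{j+1}$ it has edges of weights $a(k-1)^jR^i$ for $0\le a\le k-2$.

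Each of $S_0,S_1$ has vertices $z_0,\dots,z_{r'}$, where $r'=\lceil\log Z\rceil$. From $z_j$ to $z_{j+1}$ it has an edge of weight $0$, and an edge of weight $2^jR^i$ for each $i$ of the block's parity.

Expansions of $d$ in bases $k-1$ and $2$ give the required routes. The ring has at most $n$ vertices. Its out-degrees, including parking edges, are at most $k$.

For $\lambda$ close enough to $1$, Proposition 3.3 gives at least $(k-1)^{Mr}$ switches. Since $Mr=n(1-O((\log k)/k))$, the bound follows. □

**Proposition 3.5** *Suppose all $n_i\le k$ and the constraint graph has no cycles other than loops. Then, for arbitrary discounting factors, every run has length at most $k^3(k/2+2)^{n+1}$.*

**Proof.** Number the vertices so that each edge $(i,j)$ has $j\le i$. Let $N_i$ be one more than the number of switches at the vertices $1,\dots,i$, and put $N_0=N_{-1}=1$.

Suppose $i$ has $a$ edges to $i-1$ and $b$ other edges. By Proposition 2.2, each of the latter is installed at most $N_{i-2}$ times. Cut the run at these steps. Also cut it whenever the weak order of the $a$ numbers $e(x_{i-1})$ changes, which happens at most $a(a-1)$ times.

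In each resulting window, $i$ switches at most $a$ times. Since $(a+1)b\le(k+1)^2/4$,
$$N_i\le N_{i-1}+\tfrac14(k+1)^2N_{i-2}+k^3.$$
Induction gives $N_i\le k^3(k/2+2)^{i+1}$. □

## 4 Equal Discounting Factors

From now on all systems are reduced. We first build a ring without parallel edges.

**Proposition 4.1** *For $n/\log n\le c\le n$ and any $K$, there is a reduced ring on at most $c$ vertices with $Z^M\ge n^c(\log n)^{-O(n)}$ and $R^{M+1}\le n^c$.*

**Proof.** Choose a prime $M+1=\Theta(\log n)$. Each block consists of an entry, an exit, and groups $G_t$, $t\in\mathbb Z_{M+1}$, of $s$ vertices each. Its size is $r=(M+1)s+2$. Take $s$ maximal with $(M+2)r+2M\le c$, and put $R=r^r$.

Number the group vertices $1,\dots,r-2$. Join the entry to each of them, and each of them to the exit. For $1\le i\le M$, $u\in G_t$ and $v\in G_{t+i}$, add the edge $(u,v)$ with weight $v\,r^uR^i$.

Fix $i$. There are $Z=(s!)^{M+1}$ routes that visit the groups in the periodic order $0,i,2i,\dots$. The weight of such a route is $R^i$ times an integer below $R$. The base-$r$ digits of this integer list the successors of the group vertices, so the weights are distinct.

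Finally, $R^{M+1}\le n^{(M+1)r}\le n^c$. Also $s\ge n/(\log n)^{O(1)}$ and $M(M+1)s=c-O(n/\log n)$. Hence $Z^M\ge(s/e)^{M(M+1)s}\ge n^c(\log n)^{-O(n)}$. □

For the upper bound we need a version of Goemans' lemma [8].

**Proposition 4.2** *Let $z\in\mathbb R^d$ and $v_1,\dots,v_N\in\{-3,\dots,3\}^d$ satisfy $v_{j+1}^Tz\ge2v_j^Tz>0$ for all $j<N$. Then $N=O(d\log d)$.*

**Proof.** The system $v_1^Ty\ge1$, $(v_{j+1}-2v_j)^Ty\ge0$ is feasible. By Cramer's rule it has a solution with coordinates at most $d!\,9^d$ in absolute value. Hence $2^{N-1}\le3d\cdot d!\,9^d$. □

Let $G(W)$ be the digraph of those edges of $E(W)$ whose tails do not have constant value on $W$. Shrinking $W$ can only shrink $G(W)$.

**Proposition 4.3** *Consider a run with common factor $\lambda$, and a directed cycle $C$. After $O(n^6H)$ cuts, no resulting window $W$ has $C\subseteq G(W)$.*

**Proof.** Let $\varphi$ solve the constraints of $C$ as equations, and put $y_u=x_u-\varphi_u$ for $u$ on $C$.

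Suppose the lasso of $u$ ends in a cycle of length $p$. Then $y_u(1-\lambda^p)(1-\lambda^{|C|})$ is a linear combination of the numbers $\beta_e\lambda^j$, $0\le j<2n$, with coefficients in $\{-3,\dots,3\}$. Apply Proposition 4.2 with $d=2n^3$, separately for each $p$. It shows that the nonzero values of $|y_u|$ in the run lie in $O(n^4\log n)$ dyadic intervals.

Define the *class* of $y_u$ to be its sign, together with $\lfloor\log_\lambda|y_u|\rfloor$ when $y_u\ne0$. A dyadic interval meets $O(H)$ classes, because $\ln(1/\lambda)\ge1/H$. Since $y_u$ is nondecreasing, it changes class $O(n^4H\log n)$ times. Cut at all these steps, for all $u$ on $C$.

Suppose $C\subseteq E(W)$ for a resulting window $W$. For each edge $(u,v)$ of $C$, we have $y_u=\lambda y_v$ at some time of $W$. So all signs on $C$ agree. If they were nonzero, the integer in the class of $u$ would exceed that of $v$ by one along every edge of $C$, which is impossible. Thus $y=0$ on $C$ throughout $W$, and $C\not\subseteq G(W)$. □

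**Proposition 4.4** *Every run with common factor $\lambda$ has length at most*
$$2^{O(n)}\min\bigl(H(\log n)^n,\ H^{2+\log\log n}\bigr).$$

**Proof.** Consider a switch at $u$ within a window $W$. Follow the new lasso of $u$ until it closes or reaches a vertex of constant value on $W$. This gives a simple path in $G(W)$ and one further edge, which together determine the new value of $u$. So $W$ has at most $n$ steps per simple path of $G(W)$.

Suppose $G(W)$ has no cycle of length at most $g$. Then any $g$ vertices induce an acyclic graph, so a path on at most $g$ vertices is determined by its vertex set. Splitting paths into segments of at most $g$ vertices gives two bounds:

(a) $G(W)$ has at most $(\lceil n/g\rceil+1)^n$ simple paths;

(b) for $g\le n$, it has at most $(en/g)^{2g}$ cycles of length at most $2g$.

Put $g_0=\lceil n/\log n\rceil$. Apply Proposition 4.3 to all $2^{O(n)}$ cycles of length at most $g_0$. This leaves $2^{O(n)}H$ windows, and (a) gives the first bound.

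For the second bound, continue with $g=g_0,2g_0,4g_0,\dots$ while $g<n$. In each current window, make the cuts for the cycles counted in (b). This multiplies the number of windows by $O(n^6H)(en/g)^{2g}$. There are at most $\lceil\log\log n\rceil$ rounds, and $\sum_g2g\log(en/g)=O(n)$. At the end each $G(W)$ is acyclic and has at most $2^n$ simple paths. □

**Theorem 4.5** *Let $L(n,\lambda)$ be the maximum length of a run on a reduced system with $n$ variables and common factor $\lambda$. Uniformly in $\lambda\in(0,1)$,*
$$L(n,\lambda)\approx\min\left(\frac1{1-\lambda},\ n^n\right).$$
*Moreover, $L(n,\lambda)=2^{\Theta(n)}$ if $\log H=O(n/\log\log n)$, and in particular if $\lambda$ is fixed.*

**Proof.** The upper bounds follow from Proposition 4.4 and from the bound $n^n$ on the number of policies.

For the first lower bound, let $c\le n$ be the largest integer with $200n^{c+4}\le H$. If $c<n/\log n$, then $H=2^{O(n)}$ and there is nothing to prove. Otherwise apply Propositions 3.3 and 4.1 with $K=1$.

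It remains to give $2^{\Omega(n)}$ switches for every $\lambda$. We use a standard doubling construction in the spirit of [4], with layers $\{u_i,v_i\}$, $i\ge0$. The vertex with the larger value in a layer is its *leader*.

Give $v_0$ a loop of value $0$. Give $u_0$ a loop of value $-1$ and an edge of weight $1$ to $v_0$. For $i\ge1$, join both vertices of layer $i$ to both vertices of layer $i-1$. The edges from $u_i$ have weight $0$, and those from $v_i$ have weight $\varepsilon_i=(\lambda/3)^i$.

Initially the loops are selected, and every other vertex points to the leader of the layer below. The switch at $u_0$ changes the leader of layer $0$, with margin $\varepsilon_0=1$.

Whenever layer $i-1$ gets a new leader with margin at least $\varepsilon_{i-1}$, switch first $u_i$ and then $v_i$ to it. Each of these switches changes the leader of layer $i$, with margin at least $\varepsilon_i$. After each, treat layer $i+1$ recursively, so that no vertex points to the one that switches next. Layer $i$ makes $2^i$ switches. □

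## 5 Different Discounting Factors and Short Cycles

A run creates at most $n^p$ cycles of length $p$. We show that the vertices outside such a cycle can use it for about $n^{(n-p)/2}$ switches, and no more.

### 5.1 A Counter Outside the Cycle

**Proposition 5.1** *For $1\le c\le n$, some reduced system with $n$ variables and a common factor has a run of length at least $n^{(n+c)/2}(\log n)^{-O(n)}$ in which every selected cycle has length at most $c$.*

**Proof.** The *counter* has a base $o$, a helper $h$, and groups $U_1,\dots,U_g$ of $g$ vertices each. List the vertices along an Eulerian circuit of the complete loopless digraph on $\{1,\dots,g\}$ as $\gamma_1,\dots,\gamma_q$, where $q=g(g-1)$. Each symbol occurs $g-1$ times, and no consecutive pair repeats.

For $1\le i\le q$, join the $j$-th vertex of $U_{\gamma_i}$ to every vertex of $U_{\gamma_{i-1}}$ (to $o$, if $i=1$), with coarse weight $j(g+1)^{q-i}$. Join $h$ in both directions to every group vertex. No parallel edges arise.

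We define an ordered tree of simple paths ending at $o$. Its root is the trivial path. The children of a path with $i-1<q$ edges are obtained by prepending the unused vertices of $U_{\gamma_i}$, in increasing order. The last child of each node is declared a leaf. This tree has $((g-1)!)^g$ or more nodes.

In preorder, the weights of the paths strictly increase and stay below $K=(g+1)^q$. If $P'$ follows $P$, then $P'$ consists of a vertex $v$ followed by a suffix of $P$. Moreover, $v\notin P$. This is clear if $P'$ is a child of $P$. Otherwise $P$ is the preceding sibling of $P'$ or that sibling's last child, and consecutive groups are disjoint.

We traverse the tree while maintaining the following arrangement: the current path $P$ is selected, $h$ points to its first vertex, and all other group vertices point to $h$. For the trivial path it suffices that $h$ has the height of $o$.

To pass from $P$ to $P'$, switch $v$ to its edge of $P'$, and then switch $h$ to $v$. Next switch the vertices of $P\setminus P'$ to $h$, in their order along $P$. Each change increases the height of the switched vertex.

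Suppose $n/\log n\le c\le n-n/\log n$. Take $g$ maximal with $g^2+2\le n-c$, and take the ring of Proposition 4.1 with this $K$. Join $o$ and $h$ to the entry of every $D_i$, and choose $H$ as in Proposition 3.3.

In each state of the ring, at position $i$, we attach the counter to the entry of $D_{i-1}$ and traverse its tree. After a move, the new attachment point is higher than the old one by $K$, and hence higher than every counter vertex. To restart, switch $h$ to the new point, switch the group vertices of the last path to $h$ in their order along that path, and switch $o$ to the new point.

By Proposition 3.1 this is a run. Its length is at least
$$Z^M((g-1)!)^g\ge n^c\,n^{(n-c)/2}(\log n)^{-O(n)}.$$

For larger $c$, omit the counter. For smaller $c$, replace the ring by one vertex with a loop of weight zero. In both cases only a factor $2^{O(n)}$ is lost. □

### 5.2 The Upper Bound

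Fix a run on a reduced system with arbitrary factors. In this subsection, walks may traverse edges in either direction.

Traversing $e=(u,v)$ from $v$ to $u$ applies the map $e$, and traversing it from $u$ to $v$ applies $e^{-1}$. A walk $P$ from $y$ to $z$ thus defines an increasing affine map $f_P$. Suppose its successive edges are selected at times $t_1,\dots,t_r$, where $t\le t_1\le\dots\le t_r\le t'$. Since values never decrease,
$$f_P(x_y^t)\le x_z^{t'}.\tag{2}$$

For two walks $P,Q$ of eight edges starting at the same vertex $u$, the sign of $f_P(x_u)-f_Q(x_u)$ changes at most twice during the run. Cut at all these changes. We call the resulting $n^{O(1)}$ windows *phases*.

Fix a cycle $C$ of length $p$. Call a time $t$ *marked* if $C$ is selected at times $t-1$ and $t$, and the new lasso of the vertex switched at step $t$ ends in $C$. To *trim* a window is to end it at its last marked time, or to discard it if it has none.

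**Definition 5.2** *A* node *is a pair $(W,S)$. Here $W$ is a trimmed window inside a phase, throughout which $C$ is selected. The vertex set $S$ contains $C$, its values are constant on $W$, and no step of $W$ installs an edge with head in $S$.* □

If a node has $|W|\ge2$, then some vertex outside $S$ points into $S$ throughout $W$. Indeed, the vertex switched at the last step is outside $S$, and its lasso enters $S$. The entering edge cannot have been installed during $W$. Its tail therefore has constant value on $W$.

We arrange nodes in a forest. To obtain the roots, cut the lifetime of $C$ at the phase boundaries and at the installations of edges with head on $C$. Then trim, and let $S$ be the vertex set of $C$. By Proposition 2.2(3) there are $n^{O(1)}$ roots.

A node with $|W|=1$ is a leaf. The children of any other node $(W,S)$ are formed in two rounds.

1. Choose $w\notin S$ that points into $S$ throughout $W$. Cut at the installations of edges with head $w$, and trim. This gives at most $n$ *pieces* $W'$, each forming a node with $S\cup\{w\}$.
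2. A piece with a single time is a child. For any other piece $W'$, choose $u\notin S\cup\{w\}$ that points into $S\cup\{w\}$ throughout $W'$. Cut at the installations of edges with head $u$, and trim. The resulting windows, with $S\cup\{w,u\}$, are children.

The choice of $u$ follows one rule. Among the vertices outside $S\cup\{w\}$ that point into $S$ at the start of $W$, if there are any, let $u_0$ be one that keeps its edge longest. We choose $u_0$ whenever it keeps that edge throughout $W'$. In every other piece, $u$ necessarily points to $w$.

Each node has at most $n^2$ children, the depth is at most $(n-p)/2+1$, and the leaves are exactly the marked times.

We say that an ordered pair of vertices $(y,z)$ is *damaged* in a child $W''$ of $W$ if at least one of the following holds:

- $(y,z)$ is an edge of $E(W)\setminus E(W'')$;
- more than $1\%$ of the three-edge walks from $y$ to $z$ in $E(W)$ are not walks in $E(W'')$.

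The edge sets shrink along a branch of the forest. So each pair is damaged only $O(\log n)$ times on a branch.

**Proposition 5.3** *For $D\ge n$, every node has $O(D\log n)$ children with at most $D$ damaged pairs.*

**Proof.** Call these children *cheap*. Set aside the children that begin a piece, and those in pieces where the rule chose $u_0$. By Proposition 2.2(3) there are at most $2n$ of them.

Every remaining child begins with the installation of an edge $(a,u)$, where $u$ points to $w$. Label the child by this edge. The system is reduced, so $x_u$ has the same value in all pieces in which $u$ points to $w$. It is therefore also constant between them, and the labels are distinct.

Suppose more than $700D(1+\ln n)$ cheap children remain. Sort the vertices $u$ by the number of cheap children whose label has head $u$. By the harmonic sum, there are a set $U$ and an integer $d$ with $d|U|\ge700D$ such that each $u\in U$ has at least $d$ of these children. In particular $d\ge700$.

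For each $u\in U$, take its cheap children in time order. Call the first $\lfloor d/3\rfloor$ *early*, the next $14$ *middle*, and the next $\lfloor d/3\rfloor$ *late*. Let $A_u$ and $B_u$ be the sets of tails of the early and the late labels.

Choose $u,u',z\in U$ independently and uniformly. Then choose $a\in A_u$, $b\in B_u$, $a'\in A_{u'}$ and $b'\in B_{u'}$ independently and uniformly. We require the following.

- The pairs $(a,z),(b,z),(a',z),(b',z)$ are undamaged in the middle children of both $u$ and $u'$.
- The pairs $(a',u'),(b',u')$ are undamaged in the middle children of $u$.
- The pairs $(a,u),(b,u)$ are undamaged in the middle children of $u'$.

These are $168$ requirements. In each, once the child is fixed, the pair is uniform on a set of $\lfloor d/3\rfloor|U|\ge175D$ pairs. So each fails with probability at most $1/175$, and some choice satisfies them all.

The graph $E(W)$ contains the three-edge walk $a,u,w,z$. Each middle child of $u$ or $u'$ loses at most $1\%$ of the three-edge walks from $a$ to $z$, so one such walk survives in all of them. The same holds for $b$, $a'$ and $b'$. With these surviving walks, form two eight-edge walks from $u$ to $u'$:
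$$P=u,a,\dots,z,\dots,a',u',\qquad Q=u,b,\dots,z,\dots,b',u'.$$

Follow $P$, and then $Q$ backward, during the children of $u$. The value $x_u$ is constant throughout. The edge $(a,u)$ is selected in an early child. Each of the next $14$ edges is selected at some time of the corresponding middle child. The last edge $(b,u)$ is violated just before a late child begins.

Let $t$ be the last time of the seventh middle child. By (2) and this strict violation,
$$f_P(x_u^t)\le x_{u'}^t<f_Q(x_u^t).$$

The same argument during the children of $u'$, with both walks reversed, gives a time $t'$ with
$$f_P^{-1}(x_{u'}^{t'})\le x_u^{t'}<f_Q^{-1}(x_{u'}^{t'}).$$
Hence $f_Q(x_u^{t'})<f_P(x_u^{t'})$. But $t$ and $t'$ lie in the same phase, a contradiction. □

**Corollary 5.4** *A cycle of length $p$ has at most $n^{(n-p)/2}(\log n)^{O(n)}$ marked times.*

**Proof.** Take $D=n\log^2n$. The total damage on a branch is $O(n^2\log n)$, so only $O(n/\log n)$ nodes on it are not cheap.

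To specify a leaf, give its root, its depth, and the generations that are not cheap. There are $2^{O(n)}$ possibilities. Those generations contribute $(n^2)^{O(n/\log n)}=2^{O(n)}$ choices. By Proposition 5.3, each of the at most $(n-p)/2+1$ other generations contributes $O(n\log^3n)$ choices. □

**Theorem 5.5** *Let $L_c(n)$ be the maximum length of a run on a reduced system with $n$ variables and arbitrary discounting factors, in which every selected cycle has length at most $c$. Uniformly in $1\le c\le n$,*
$$L_c(n)\approx n^{(n+c)/2}.$$
*The lower bound holds already with a common factor, chosen to depend on $n$ and $c$.*

**Proof.** The lower bound is Proposition 5.1. Every step either creates a cycle or ends at a time that is marked for some cycle. Each cycle is created at most once, and there are at most $n^p$ cycles of length $p$. By Corollary 5.4, the length of the run is at most
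$$\sum_{p\le c}n^p\,n^{(n-p)/2}(\log n)^{O(n)}=n^{(n+c)/2}(\log n)^{O(n)}.$$
□

## 6 Conclusions

The bound $\prod n_i$ of [1] is nearly attained with two variables per inequality and a single discounting factor. For reduced systems it improves substantially when $1/(1-\lambda)$ is small or the selected cycles are short. Theorems 4.5 and 5.5 determine the improvement up to a factor $(\log n)^{O(n)}$.

Three questions remain open. The first is whether this factor can be reduced to $2^{O(n)}$. The second is the exact base for $k$ constraints per variable, which lies between $k-O(\log^2k)$ and the $\alpha(k)$ of [3]. The third is whether a standard pivot rule can take $n^{\Omega(n)}$ steps on a reduced system. Our runs do not settle this, since they repeatedly pass over the large improvement obtained by closing the whole ring.
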